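# Optimal Coresets over Multiple Tables for Any Number of Features

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joining tables gives a machine learning (ML) model more features, but $m$ tables of $n$ rows can produce $n^m$ training tuples. A coreset replaces these tuples by a small weighted subset. Existing coresets over joins are built for given features, and their guarantees generally weaken as features are added. This leaves open how much of a join is needed when the features are unlimited.

In this paper, we answer this question, up to logarithmic factors, for every join tree. We let each table be processed by an arbitrary encoder, such as a neural network, and combine the encodings by any loss whose level sets are semialgebraic of bounded complexity. We prove that the optimal size of a relative-error coreset over equi-joins is $\tilde\Theta(n^c)$. Here $c$ is an integer, the *interaction order* of the loss, which is defined by one inequality. The coreset is selected from the join keys alone, without materializing the join. For fuzzy joins with arbitrary matching rules, we prove that near-linear coresets exist exactly when $c\le1$, and we then compute them in near-linear time.

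## 1 INTRODUCTION

*Feature-rich* ML collects features from many tables, while *data-efficient* ML trains on few tuples. Wang et al. [1] proposed to achieve both by pushing coreset selection below the join. Their method, RECON, bounds the gradient error of convex models by distances between feature vectors. It does not determine how many tuples a given accuracy requires, and it has no guarantee for neural networks.

**Example 1.** *[Features Keep Growing.] A hospital joins its patients with their visits, prescriptions and lab tests. Each patient contributes the product of three counts to the training set. An analyst first fits a linear model, then adds one-hot drug codes, and then feeds the visit notes through a trainable text encoder. Each change alters the feature distances, so a distance-based coreset must be selected again. The join keys never change.*

The **problem** we study is to find **the smallest subset of a join that preserves the training loss for all features and all encoders**.

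**Key Idea.** The answer depends on how many parts of the join tree must act together to affect the loss. If that number is $c$, then sets of at most $c$ rows, which we call *anchors*, account for the large losses. There are only $O(n^c)$ anchors.

**Challenges.** Two obstacles arise.

- **(C1)** The encoders have $\Theta(n)$ free parameters. A direct uniform-convergence bound therefore loses a factor of $n$.
- **(C2)** A row of a joined tuple cannot in general be exchanged for another row, because its keys must still match.

**Our Methodology.** For **C1**, we show that if few anchors carry a large loss, then the loss is approximately a function of few parameters. For **C2**, we exchange whole connected blocks of rows, and choose the blocks by moving anchors toward a root of the join tree.

**Contributions.**

(1) We define the interaction order $c$ and prove an $\Omega(n^c)$ lower bound in § 3.

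(2) We prove the matching $\tilde O(n^c)$ upper bound for all equi-join instances in § 4.

(3) We give a near-linear algorithm for order one, including fuzzy joins, in § 5.

(4) We compute the order of common models in § 6. For any fixed number of tables, $\ell_p$ and robust regression need $\tilde O(n)$ tuples, and factorization machines need $\tilde\Theta(n^2)$.

## 2 RELATED WORK

**Coresets over joins.** Besides [1], Chen et al. [2] give additive-error coresets whose size is exponential in the doubling dimension. Other relational algorithms address least squares [3] and clustering [4, 5]. All work with given features. We use the standard dynamic program for counting and sampling join tuples [6].

**Coresets of one table.** Sensitivity sampling [7] multiplies total sensitivity by a dimension parameter, which is obstacle **C1**. An additive model with free encoders is a linear model in $O(n)$ variables. On the materialized join, Lewis weights [8] therefore give $\tilde O(n^{\max(1,p/2)})$ tuples for the $\ell_p$ loss, and [9] treats more general losses of at most quadratic growth. We obtain $\tilde O(n)$ for every fixed $p$.

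**Sparsification of constraints.** Our problem is a real-valued form of constraint sparsification. The closest result is by Brakensiek, Guruswami and Putterman [10]. For valued constraints on a *finite* domain, they find the integer exponent for a *Cartesian product* and its random subsets. Our inequality is a quantitative, tree-dependent version of their balanced-AND criterion. Our lower bound adapts that obstruction, and we also use their idea of sandwiching the loss between simpler functions. Our upper bound covers real domains and every equi-join instance, however skewed.

For two tables and 0/1 losses on finite domains, the dichotomy between linear and quadratic size is due to [11, 12]. The general theory of non-redundancy [13] measures the hardest *subset* of an instance, which can be polynomially harder than the join itself (Example 2). Our use of expander decomposition follows Spielman and Teng [14].

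## 3 CORESET SELECTION FRAMEWORK

### 3.1 Joins, Models and Coresets

**Joins.** Fix a tree $\mathcal T$ on $[m]$, with $m\ge2$. Each table $T_j$ has at most $n$ rows. Each edge $\{i,j\}$ carries a set of matching pairs in $T_i\times T_j$. The join $J$ consists of the tuples $t=(t_1,\dots,t_m)$ that match on every edge.

In an *equi-join*, each edge has its own key, and two rows match when they have the same value of that key. In a *fuzzy join*, the matching pairs are arbitrary. We assume $N=|J|\ge1$ and write $P$ for the uniform distribution on $J$.

**Models.** A *head* is a function $\psi:X_1\times\dots\times X_m\to[0,\infty)$, with nonempty $X_j\subseteq\mathbb R^b$. *Encoders* are arbitrary maps $g_j:T_j\to X_j$. They absorb the features, labels and per-table parameters. The loss of a tuple is
$$f(t)=\psi(g(t)),\qquad g(t)=(g_1(t_1),\dots,g_m(t_m)).$$

The head is *tame* if, for each $\tau>0$, whether $\psi(x)\ge\tau$ is determined by the signs of $b$ polynomials of degree at most $b$. The polynomials may depend on $\tau$. For instance, a fixed ReLU network followed by any nonnegative monotone function is tame for some $b$.

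**Coresets.** An *$\varepsilon$-coreset* is a weight function $w:J\to[0,\infty)$ such that, for all encoders,
$$\Big|\sum_t w(t)f(t)-\sum_t f(t)\Big|\le\varepsilon\sum_t f(t).$$
Its size is the number of nonzero weights. Minimizing the weighted loss over any class of encoders gives a $\frac{1+\varepsilon}{1-\varepsilon}$-approximation on the full join.

**Notation.** We treat $m$, $\psi$ and $\varepsilon\in(0,1)$ as fixed, and $\tilde O$ hides powers of $\log n$. We assume $n$ is large, since otherwise we can keep all of $J$.

### 3.2 Interaction Order

A *block* is a nonempty connected set of tables. Consider a partition of $\mathcal T$ into blocks $B_0,\dots,B_c$, and two points $x,y$ in the domain of $\psi$. For $L\subseteq\{0,\dots,c\}$, let $x^L$ agree with $y$ on the blocks indexed by $L$, and with $x$ elsewhere.

**Definition.** The head satisfies $(I_c)$ if for every $\eta>0$ there is $\Lambda(\eta)\ge1$ such that, for all such partitions and all $x,y$,
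$$\psi(x)\le(1+\eta)\,\psi(x^{\{0\}})+\Lambda(\eta)\max_{L\not\subseteq\{0\}}\psi(x^L).\tag{$I_c$}$$
An empty maximum is zero. The *interaction order* is the least $c$ for which $(I_c)$ holds.

Informally, if a large loss disappears whenever any of $c$ blocks changes, then the remaining block has little influence on its value. Condition $(I_0)$ says that $\psi$ is constant, and $(I_m)$ is vacuous. If $\psi$ is semialgebraic over $\mathbb Q$, then $(I_c)$ is a first-order sentence about the reals, so the order is computable.

**Theorem 1.** *Let $\psi$ be a tame head of order $c\ge1$.*

*(a) Every equi-join has an $\varepsilon$-coreset of size $\tilde O(n^c)$. With probability $1-O(1/n)$, one is computed from the keys alone in time $\tilde O(n^{c+1})$.*

*(b) There is $\varepsilon_0>0$ such that, for every $n$, some equi-join has no $\varepsilon_0$-coreset of size less than $\varepsilon_0n^c$.*

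**Theorem 2.** *Let $\psi$ be a tame head of order at most one. Every fuzzy join has an $\varepsilon$-coreset of size $\tilde O(n)$. If each edge is given by keys or by a list of matching pairs, one is computed in time near-linear in the input, with probability $1-O(1/n)$.*

In both upper bounds, one output works simultaneously for all heads that share $b$ and satisfy $(I_c)$ with the same $\Lambda$. The lower bound also applies to selectors that read the features, because linear encoders on one-hot features realize every $g$.

**Proof of Theorem 1(b).** Condition $(I_{c-1})$ fails, and there are finitely many partitions. So there are $\eta_0\in(0,1]$ and blocks $B_0,\dots,B_{c-1}$ with the following property. For every $\Lambda$, some $x,y$ with $a=\psi(x)>0$ satisfy
$$\psi(x^{\{0\}})<\frac a{1+\eta_0},\qquad \psi(x^L)<\frac a\Lambda\quad\text{for all }L\not\subseteq\{0\}.$$

Let every table be $[n]$. Use the row number as the key inside a block, and a constant key between blocks. Then $J=[n]^c$, with one coordinate per block.

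Put $\varepsilon_0=\eta_0/8$, and let $w$ be an $\varepsilon_0$-coreset of total weight $W$. Fix the coordinates $i_1,\dots,i_{c-1}$. This leaves a line of $n$ tuples. Let $w_0$ be its weight, and let $S\subseteq[n]$ be the support of $w$ on it.

In each block $l\ge1$, encode row $i_l$ by $x$ and all other rows by $y$. If all rows of $B_0$ are encoded by $x$, the coreset property gives
$$w_0+W/\Lambda\ge(1-\varepsilon_0)n.$$
If instead we use $x$ on $S$ and $y$ off $S$, it gives
$$w_0\le(1+\varepsilon_0)\Big(|S|+\frac n{1+\eta_0}+\frac{n^c}\Lambda\Big).$$
Letting $\Lambda\to\infty$ yields $|S|\ge\eta_0n/4$. There are $n^{c-1}$ disjoint lines. □

### 3.3 From Short Descriptions to Coresets

Both upper bounds use the same sampling lemma. From now on, put
$$\eta=\varepsilon/20,\qquad\eta'=\eta/(4m),\qquad\Lambda_1=\Lambda(1)+2,\qquad\Lambda_2=\max\{\Lambda_1,\Lambda(\eta')\}.$$
Condition $(I_c)$ implies
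$$\psi(x)\le\Lambda_1\max_{L\ne\emptyset}\psi(x^L).\tag{1}$$

Given a level $\tau>0$, call two nonnegative numbers *adjacent* if each is at most $1+\eta'$ times the other plus $\eta'\tau$. Call them *close* if this holds with $\eta$ in place of $\eta'$. Since $(1+\eta')^{2m}\le1+\eta$, the ends of a chain of at most $2m$ adjacent pairs are close. Also, a number that is close to a number at most $\eta'\tau$ is less than $\tau$.

**Scores.** Let $(\Omega,P)$ be a finite probability space carrying a uniform tuple $t\in J$ and a *score* $\sigma\in[1,2^mN]$ with mean $Z$. *Sampling by $\sigma$* draws $K$ independent outcomes with density $\sigma/Z$. Each draw adds weight $NZ/(K\sigma)$ to its tuple.

For each power of two $\lambda$, define the class $\Omega_\lambda=\{\lambda\le1/\sigma<2\lambda\}$. There are at most $\nu=m+2+\log_2N$ nonempty classes.

**Plans.** A *plan of size $k$* on $\Gamma\subseteq J$ labels each tuple of $\Gamma$ as *small*, *kept* or *bad*. It also assigns an index vector $\pi(t)\in[k]^m$ to each kept tuple. A plan of size zero must label every tuple small. A plan *fits* $(g,\tau)$ if:

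- every small tuple has $f(t)<\tau$; and
- there are vectors $z_{j,i}\in X_j$, for $j\in[m]$ and $i\in[k]$, such that for every kept tuple, $f(t)$ is close to
$$\tilde f(t)=\psi(z_{1,\pi_1(t)},\dots,z_{m,\pi_m(t)}).$$

**Lemma 1.** *Let $Q$ and $1/\delta$ be $\tilde O(1)$, and put $\zeta=\eta\delta/\nu$. Suppose that each class $\lambda$ has a set $\Gamma_\lambda\subseteq J$ and, for each $k$, a fixed family of $n^{O(k)}$ plans of size $k$ on $\Gamma_\lambda$, such that:*

*(i) $P(\Omega_\lambda\mid t)\le n^{-4m}$ for every $t\notin\Gamma_\lambda$.*

*(ii) For all $g$ and $\tau$, with $M=P(f\ge\delta\tau)$, some plan of size $\lfloor QM/\lambda\rfloor$ in the family fits $(g,\tau)$ and has $P(\mathrm{bad})\le\zeta M$.*

*Then sampling by $\sigma$ with some $K=\tilde O(Z)$ gives an $\varepsilon$-coreset with probability $1-O(1/n)$.*

**Proof.** Let $\hat P$ be the empirical measure that gives each draw mass $Z/(K\sigma)$. Let $\Omega^\circ$ be the event that $t\in\Gamma_\lambda$, where $\lambda$ is the class of the outcome. By (i), all draws lie in $\Omega^\circ$ with probability $1-O(1/n)$. Also, $\mathbb E[f1_{\Omega^\circ}]\ge(1-\eta)\mathbb Ef$ for every $f\ge0$.

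Fix $\lambda$ and $k\ge1$. Given a plan, vectors $z$ and a level $\tau$, define
$$U=\Omega_\lambda\cap\{t\text{ is kept and }\tilde f(t)\ge\tau\},\qquad U'=U\cup(\Omega_\lambda\cap\{t\text{ is bad}\}).$$

We count these sets by Warren's bound [15]: $s$ polynomials of degree at most $d$ in $v$ real variables have at most $(8eds)^v$ sign patterns. Regard both $z$ and the coefficients of the polynomials defining $\{\psi\ge\tau\}$ as variables. For a fixed plan, $U$ is then determined by one of $O(1)$ Boolean rules, applied to the signs of $bk^m$ polynomials of degree at most $b+1$ in $O(k)$ variables. Only $k\le Q/\lambda\le n^{O(1)}$ matters. Hence there are $n^{O(k)}$ sets $U$ and $U'$ in total.

A draw in $\Omega_\lambda$ has mass at most $2\lambda Z/K$. By Bernstein's inequality and a union bound over $\lambda$ and $k$, with probability $1-O(1/n)$ every such set $G$ satisfies
$$|\hat P(G)-P(G)|\le\eta P(G)+O\Big(\frac{k\lambda Z\log n}{\eta K}\Big).$$
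Take $K$ to be a large constant times $QZ\log n/(\eta\zeta)$. For the plan in (ii), the last term is then at most $\zeta M$. If $k=0$, both sets are empty and there is no error.

For a fitting plan,
$$\Omega^\circ\cap\Omega_\lambda\cap\{f\ge(1+2\eta)\tau\}\subseteq U',\qquad U\subseteq\{f\ge(1-2\eta)\tau\},$$
and $P(U'\setminus U)\le\zeta M$. Summing over the classes gives
$$\hat P(f\ge(1+2\eta)\tau)\le(1+\eta)P(f\ge(1-2\eta)\tau)+3\nu\zeta M,$$
$$\hat P(f\ge(1-2\eta)\tau)\ge(1-\eta)P(\Omega^\circ\cap\{f\ge(1+2\eta)\tau\})-2\nu\zeta M.$$
Now integrate over $\tau>0$. Since $\nu\zeta\int M\,d\tau=\eta\,\mathbb Ef$, we obtain $|\int f\,d\hat P-\mathbb Ef|\le20\eta\,\mathbb Ef$. □

The plan families below do not depend on $\psi$, and the count above ranges over all defining polynomials. This is why one sample serves all heads with the same parameters.

## 4 APPROXIMATION ERROR BOUNDED BY ANCHORS

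This section proves Theorem 1(a). We define the sampler (§ 4.1), locate the large losses (§ 4.2), choose blocks to exchange (§ 4.3), and assemble the plans (§ 4.4).

### 4.1 Algorithm Overview

For $A\subseteq[m]$, write $t_A=(t_a)_{a\in A}$. An *anchor* $\alpha$ is a pair $(A,t_A)$ with $t\in J$ and $|A|\le c$. We identify it with the event that a tuple has these rows. Put
$$\sigma_0(t)=\sum_{|A|\le c}\frac1{P(t_A)}.$$
Its mean $Z$ is the number of anchors, so $Z\le2^mn^c$.

Let $S$ be a set of tables and edges. The kernel $\Pi_S$ replaces $t$ by a uniform tuple that has the same rows on the tables of $S$ and the same keys on the edges of $S$. Let $R$ be the average of all these kernels. It is symmetric and preserves $P$. Entrywise,
$$\Pi_S\le4^mR\quad\text{for every }S,\text{ including the }S\text{ for which }\Pi_S\text{ is the identity}.\tag{2}$$

Set
$$\ell=m^2,\qquad\gamma=\tfrac13\,2^{-m}16^{-m\ell},\qquad\delta_0=\eta'/\Lambda_2,\qquad\delta=\delta_0\Lambda_1^{-\ell}.$$
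Let $\zeta$ be as in Lemma 1. Let $\xi=\zeta/C$ for a sufficiently large $C=C(m)$, and let $q=\lceil4m\xi^{-1}\ln n\rceil$.

An outcome of $\Omega$ is a uniform tuple $t$ together with $q$ conditionally independent tuples $s_i\sim R^{\ell+m}(t,\cdot)$. Its score is $\sigma=\frac1q\sum_i\sigma_0(s_i)$.

**Algorithm 1: Anchor Sampling**

```
Input: the join keys, the order c, the sample size K.
Output: a weighted subset of J.
1  Count the join tuples through each anchor.
2  repeat K times
3      Pick an index i in [q] and an anchor, both uniformly.
4      Let s_i be a uniform join tuple through that anchor.
5      Obtain t from s_i by ℓ+m steps of R.
6      Obtain each other s_j from t by ℓ+m steps of R.
7      Add weight NZ/(Kσ) to t.
```

Line 4 produces density $\sigma_0/Z$. Since $R$ is symmetric, the algorithm samples by $\sigma$.

**Exchanging blocks.** Root the tree at a table $\rho$. For any $A\subseteq[m]$, cut the edge from each $a\in A\setminus\{\rho\}$ to its parent. This leaves a block $B_a\ni a$ for each $a\in A$. If $\rho\notin A$, it also leaves a root block $B_0$. Otherwise put $B_0=\emptyset$.

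A *companion* of $t$ is a uniform tuple with the same keys on the cut edges. For $L\subseteq A\cup\{0\}$, let $t^L\in J$ use the companion on the blocks in $L$, and $t$ elsewhere. Given $t$, the tuple $t^L$ has law $\Pi_S(t,\cdot)$ for some $S$.

For nonempty $L\subseteq A$, let $\mathcal F_{A,L}$ record the rows on $A\setminus L$ and the keys on all cut edges. Define
$$A_L=(A\setminus L)\cup\{\text{parents of the tables in }L\setminus\{\rho\}\},\qquad h(A)=\sum_{a\in A}(1+\operatorname{depth}a)\le\ell.$$
We use three facts.

**(F1)** Conditional on $t_A$, both $t^L$ and $t^{L\cup\{0\}}$ have law $P(\cdot\mid\mathcal F_{A,L})$. Indeed, $t_A$ determines the cut keys, and the blocks are independent given these keys.

**(F2)** Each of $t_A$ and $t_{A_L}$ determines $\mathcal F_{A,L}$, because either end of an edge determines its key. Moreover, $h(A_L)<h(A)$.

**(F3)** If $|A|>c$, then $f(t)\le\Lambda_1\max_{\emptyset\ne L\subseteq A}f(t^L)$ for every companion. To see this, merge $B_0$ into a neighboring block, and then merge neighboring blocks until $c+1$ remain. Apply (1) to $x=g(t)$ and $y=g(t^A)$.

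### 4.2 Locating the Large Losses

**Lemma 2.** *Suppose $f(t)\ge\delta_0\tau$. With probability at least $2\gamma$, a tuple drawn from $R^\ell(t,\cdot)$ has an anchor $\alpha$ with $P(f\ge\delta\tau\mid\alpha)\ge\gamma$.*

**Proof.** Fix any root. For $0\le i\le\ell$, let $F_i=\{f\ge\delta_0\tau\Lambda_1^{-i}\}$ and
$$G_i(u)=\sum_{A:\ |A|\le c\ \text{ or }\ h(A)\le\ell-i}P(F_i\mid u_A).$$
The term $A=[m]$ gives $G_0(t)\ge1$.

We claim that, for $i<\ell$, each term of $G_i$ is at most $8^mRG_{i+1}$. If $|A|\le c$, the term is at most $G_{i+1}$, and (2) applies. If $|A|>c$, then (F3), (F1) and (F2) give
$$P(F_i\mid u_A)\le\sum_{\emptyset\ne L\subseteq A}P(F_{i+1}\mid\mathcal F_{A,L})=\sum_{\emptyset\ne L\subseteq A}\mathbb E\big[P(F_{i+1}\mid u_{A_L})\bigm|\mathcal F_{A,L}\big].$$
Each inner probability is a term of $G_{i+1}$, and each conditional expectation is some $\Pi_S$. So the claim again follows from (2).

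Thus $G_i\le16^mRG_{i+1}$, and $R^\ell G_\ell(t)\ge16^{-m\ell}$. The sum $G_\ell$ has at most $2^m$ terms, all with $|A|\le c$. Its largest term therefore has expectation at least $3\gamma$ under $R^\ell(t,\cdot)$. That term is at most 1, so it is at least $\gamma$ with probability at least $2\gamma$. □

### 4.3 Choosing the Blocks

The next lemma concerns an arbitrary set of tuples $H$. For a typical member, it finds rows that predict membership and whose blocks cannot be exchanged without leaving $H$.

**Lemma 3.** *Fix a root and a set $H\subseteq J$. There is a map $t\mapsto A(t)\subseteq[m]$ on $H$ with $P(H\mid t_{A(t)})\ge\xi^{2\ell}$ and the following property. For uniform $t$ and a companion for $A(t)$,*
$$\Pr\big[t\in H,\text{ and }t^L\in H\text{ for some }L\text{ meeting }A(t)\big]\le4^{m+1}\xi P(H).$$

**Proof.** Among the sets $A$ with $P(H\mid t_A)\ge\xi^{2(\ell-h(A))}$, choose one that minimizes $h(A)$. The set $[m]$ qualifies, so a choice exists.

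Fix $A$ and $L\subseteq A\cup\{0\}$ with $L'=L\cap A\ne\emptyset$. Put $\theta=\xi^{2(\ell-h(A))}$ and $p=P(H\mid\mathcal F_{A,L'})$. If $A(t)=A$, then minimality and (F2) give $P(H\mid t_{A_{L'}})<\xi^2\theta$. So $t$ lies in one of the events
$$W_1=\{P(H\mid t_{A_{L'}})<\xi^2\theta,\ p\ge\xi\theta\},\qquad W_2=\{P(H\mid t_A)\ge\theta,\ p<\xi\theta\}.$$

The event $W_1$ is determined by $t_{A_{L'}}$. By Markov's inequality,
$$P(H\cap W_1)\le\xi^2\theta\,P(p\ge\xi\theta)\le\xi P(H).$$

The event $W_2$ is determined by $t_A$ and has probability at most $P(H)/\theta$. By (F1),
$$\Pr[t\in W_2,\ t^L\in H]\le\xi\theta\,P(W_2)\le\xi P(H).$$
Summing over at most $2^{2m+1}$ pairs $(A,L)$ proves the lemma. □

### 4.4 Construction of the Plans

**Proof of Theorem 1(a).** Fix a class $\lambda$. We verify the hypotheses of Lemma 1.

**[Step 1: Rare anchors.]** Call an anchor *rare* if $P(\alpha)<\lambda/q$. Let $Y$ be the set of tuples that have a rare anchor, and put
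$$V=\{R^\ell1_Y\le\gamma\},\qquad\Gamma_\lambda=\{R^{\ell+m}1_Y\le\xi\}.$$
On $\Omega_\lambda$, no $s_i$ lies in $Y$. Hence $P(\Omega_\lambda\mid t)\le(1-\xi)^q\le n^{-4m}$ for $t\notin\Gamma_\lambda$, which is hypothesis (i).

By (2) and $\gamma<4^{-m\ell}$, the sets $V$ and $Y$ are disjoint. By Markov's inequality,
$$R^m1_{J\setminus V}(t)\le\xi/\gamma\qquad\text{for }t\in\Gamma_\lambda.\tag{3}$$
For large $C$, (2) and (3) give $\Gamma_\lambda\subseteq V$.

**[Step 2: Hot anchors.]** Fix $g$ and $\tau$, and let $M=P(f\ge\delta\tau)$. Call a non-rare anchor *hot* if $P(f\ge\delta\tau\mid\alpha)\ge\gamma$. Let $\mathcal H$ be the list of hot anchors. Anchors on the same set of tables are disjoint events, so
$$\sum_{\alpha\in\mathcal H}P(\alpha)\le2^mM/\gamma,\qquad|\mathcal H|=O(qM/\lambda).$$

Let $H$ be the set of tuples $t$ for which a draw from $R^\ell(t,\cdot)$ has a hot anchor with probability at least $\gamma$. Since $R$ preserves $P$, we have $P(H)\le2^mM/\gamma^2$.

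Call the tuples of $V\setminus H$ *cold*. By Lemma 2 and the definition of $V$,
$$f(t)<\delta_0\tau\quad\text{for every cold }t.\tag{4}$$
The rest of the construction depends on $g$ and $\tau$ only through $\mathcal H$.

**[Step 3: Stored rows.]** Apply Lemma 3 to $H$ with each root $\rho$, obtaining maps $A_\rho$. For every $\rho$, every $A\subseteq[m]$ and every value of $t_A$, independently draw a companion $s(\rho,A,t_A)$.

Call an anchor *dense* if it is not rare and it extends or equals an anchor $\beta$ with $P(H\mid\beta)\ge\xi^{2\ell}$. By Markov's inequality, the probabilities of the dense anchors sum to at most $4^m\xi^{-2\ell}P(H)$.

*Store* the rows of all dense anchors, and the rows of their companions for all roots. The number of stored rows is $O(q\xi^{-2\ell}M/\lambda)$.

**[Step 4: Rewriting a tuple.]** For $t\in\Gamma_\lambda$, start with $u=t$ and run the following round for $\rho=1,\dots,m$.

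1. If $u\notin V$, label $t$ bad and stop. If $u$ is cold, label $t$ small and stop.
2. Now $u\in H$. Put $A=A_\rho(u)$ and use the companion $s(\rho,A,u_A)$. If some $u^L$ with $L$ meeting $A$ is not cold, label $t$ bad and stop.
3. If $|A|>c$, label $t$ small and stop.
4. If $|A|=c$ and $\rho\notin A$, replace $u$ by $u^{\{0\}}$. Otherwise leave $u$ unchanged.

If all rounds finish, label $t$ kept.

After round $\rho$, the row $u_\rho$ is stored. If a replacement was made, that row belongs to the companion of the dense anchor $u_A$. If not, then $|A\cup\{\rho\}|\le c$, and $u_{A\cup\{\rho\}}$ is itself a dense anchor. In both cases the anchor is not rare because $u\in V$.

Replacements introduce only stored rows, so for a kept tuple the final $u$ consists entirely of stored rows. Let $\pi(t)$ list them, and let the vectors $z$ be their encodings.

A replacement involves exactly $c+1$ blocks. Apply $(I_c)$ to $(x,y)=(g(u),g(u^{A\cup\{0\}}))$ and to $(x,y)=(g(u^{\{0\}}),g(u^A))$. In both cases the maximum ranges over cold tuples. By (4), $f(u)$ and $f(u^{\{0\}})$ are adjacent. Hence $f(t)$ is close to $f(u)$ throughout.

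When $t$ is labeled small, (4) and (F3) give $f(u)\le\Lambda_1\delta_0\tau\le\eta'\tau$, so $f(t)<\tau$. Thus the plan fits.

**[Step 5: Few tuples are bad.]** Only tuples in $H$ can be bad. Different rounds use independent companions. By (2), the transition of a round is therefore dominated by $4^mR$. The same holds for each map $u\mapsto u^L$. A tuple can become bad in two ways.

- *Some tested $u^L$ lies in $H$.* For uniform $t$, the law of $u$ at the start of a round is at most $4^{m^2}P$. By Lemma 3, this case has probability $O(\xi P(H))$.
- *Some examined tuple lies outside $V$.* Given $t\in\Gamma_\lambda\cap H$, each of the $O(1)$ examined tuples has law at most $4^{m^2}R^m(t,\cdot)$. By (3), this case also has total probability $O(\xi P(H))$.

The implied constants depend only on $m$. We can thus fix the companions, as a function of $\mathcal H$, so that $P(\mathrm{bad})=O(\xi P(H))$. For large $C$, this is at most $\zeta M$.

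**[Step 6: Counting.]** Choose $Q=O(q\xi^{-2\ell})$ so that $|\mathcal H|$ and the number of stored rows are both at most $k=\lfloor QM/\lambda\rfloor$. The plan is determined by $\mathcal H$, and there are $n^{O(k)}$ lists of at most $k$ anchors. As the family of size $k$, take the plans of all such lists that store at most $k$ rows. If $k=0$, then $H$ is empty and all tuples are small.

This proves hypothesis (ii), and Lemma 1 gives $K=\tilde O(n^c)$.

**[Complexity.]** Counting the tuples through an anchor, sampling one of them, and taking a step of $R$ each require one $\tilde O(n)$ pass over the join tree [6]. Algorithm 1 performs $\tilde O(n^c)$ such operations. □

## 5 NEAR-LINEAR ALGORITHM FOR FUZZY JOINS

This section proves Theorem 2. A fuzzy edge has no keys, so we first construct a substitute for them.

### 5.1 Cluster Pre-computation

Give each matching pair on an edge the probability that a uniform tuple uses it. Discard pairs of weight zero. We partition the remaining pairs into *clusters* with two properties:

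- Each row meets $O(\log^2n)$ clusters on that edge.
- For some power of three $D=\tilde O(1)$, a $D$-step weighted random walk in a cluster, from any row, ends within total variation $1/10$ of a fixed distribution on the opposite table.

On an equi-join edge, take one cluster per key value. The weights are then products, so the walk mixes in one step.

On a fuzzy edge, we use Theorem 1.2 of Saranurak and Wang [16]. Given a graph with $E$ edges and $\phi>0$, it partitions the vertices into induced subgraphs of conductance at least $\phi$. It cuts $O(\phi E\log^3E)$ edges, takes time $\tilde O(E/\phi)$, and succeeds with high probability. If $E<n$, we run it on $\lceil n/E\rceil$ disjoint copies and keep the copy with the fewest cut edges, so that the probability is high in $n$.

Split the pairs into $O(\log n)$ groups whose weights agree within a factor of two. In each group, apply the theorem with $\phi=\Theta(\log^{-3}n)$, chosen so that at most half of the pairs are cut. Repeat on the cut pairs, for $O(\log n)$ rounds.

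Each resulting cluster has weighted conductance at least $\phi/2$. By Cheeger's inequality and bipartiteness, all eigenvalues of its walk other than $\pm1$ have modulus at most $1-\phi^2/8$. So $D=O(\phi^{-2}\log n)$ suffices.

The *refined row* $\bar t_j$ consists of $t_j$ and the clusters that $t$ uses on the edges at $j$. There are $\tilde O(n)$ refined rows. Conditional on $\bar t_j$, the *branches* at $j$, meaning the components of $\mathcal T-j$, are independent.

**Algorithm 2: Refined-row Sampling**

```
Input: the keys or matching pairs, the sample size K.
Output: a weighted subset of J.
1  Compute the pair weights and the clusters.
2  repeat K times
3      Pick uniformly one of the Z refined rows that occur in J.
4      Let t be a uniform join tuple through it.
5      Add weight NZ/(Kσ(t)) to t.
```

The algorithm samples by $\sigma(t)=\sum_j1/P(\bar t_j)$ on $\Omega=J$. Two passes over the tree give all extension counts. With prefix sums of these counts, each draw takes $\tilde O(1)$ time.

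### 5.2 Error Analysis

**Proof of Theorem 2.** Let $\Gamma_\lambda$ consist of the tuples whose refined rows all have probability at least $\lambda$. It contains $\Omega_\lambda$, so hypothesis (i) of Lemma 1 holds. Put
$$\delta=\eta'\Lambda_2^{-1}\Lambda_1^{-\log_3D},\qquad\xi=\zeta/(7m^4D),$$
with $\zeta$ as in Lemma 1. Both $1/\delta$ and $1/\xi$ are $\tilde O(1)$. Fix $g$ and $\tau$, and let $M=P(f\ge\delta\tau)$.

**[Step 1: Calm halves are interchangeable.]** An edge splits the tables into two *sides*, and a tuple into two *halves*. Inside $\psi$, we identify a half with its encoding.

Fix a cluster $\kappa$ on the edge, a side $B$, and the $B$-half $y$ of a tuple that uses $\kappa$. Resample the opposite half uniformly, subject to forming with $y$ a tuple that uses $\kappa$. Then resample the $B$-half in the same way, and continue alternately for $D$ steps. Call $y$ *calm* for $\kappa$ if, with probability at least $2/3$, all $D$ resulting tuples have loss below $\delta\tau$.

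The two rows on the edge follow the weighted walk in $\kappa$, and each new half is uniform given its row on the edge. So the final halves of walks from two calm halves $y,y'$ have laws within total variation $1/5$. Since $\frac15+\frac13+\frac13<1$, some half $x$ is reached from both by paths whose tuples all have loss below $\delta\tau$.

By (1), three consecutive links of such a path can be replaced by one, at the cost of a factor $\Lambda_1$. The new link need not be a join tuple, since (1) holds on the whole domain. After $\log_3D$ rounds,
$$\psi(x,y),\ \psi(x,y')\le\eta'\tau/\Lambda_2.$$
Now apply $(I_1)$ with $B_0=B$. It shows that $\psi(x',y)$ and $\psi(x',y')$ are adjacent for *every* $x'$ on the opposite side. We call the exchange of $y$ and $y'$ a *swap*. Whenever a calm half exists for $B$ and $\kappa$, fix one and call it $y_{B,\kappa}$.

**[Step 2: Hot rows.]** Call a tuple *calm* if its loss is below $\delta\tau$ and all its halves are calm for the clusters it uses. The resampling walk preserves $P$. By a union bound and Markov's inequality, the tuples that are not calm have probability at most $7mDM$.

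Call a refined row *hot* if it has probability at least $\lambda$ and no calm tuple passes through it. Let $H$ be the set of tuples with a hot refined row. Then $P(H)\le7mDM$.

*Claim.* Let $t\in\Gamma_\lambda$, let $B$ be a side of an edge on which $t$ uses $\kappa$, and suppose $t$ has no hot refined row in $B$. Then at most $2|B|-1$ swaps turn $t_B$ into $y_{B,\kappa}$.

We use induction on $|B|$. Let $j\in B$ be the end of the edge. Some calm tuple $u$ passes through $\bar t_j$, and it uses the same clusters as $t$ at $j$. For each branch $B'\subset B$ at $j$, induction and one more swap turn $t_{B'}$ into $u_{B'}$. We have now reached $u_B$, and a last swap gives $y_{B,\kappa}$. The total is at most $\sum_{B'}2|B'|+1=2|B|-1$, as claimed.

If $t\in\Gamma_\lambda\setminus H$, apply the same argument to all branches at table 1. It turns $t$ into a calm tuple in at most $2m$ swaps. Hence $f(t)<\tau$, and we label $t$ small.

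**[Step 3: The plan.]** *Store* a refined row $\alpha$ if $P(\alpha)\ge\lambda$ and $P(H\mid\alpha)\ge\xi$. At most $mP(H)/(\xi\lambda)$ refined rows are stored, and they include all hot ones.

Label $t\in\Gamma_\lambda\cap H$ bad if some $\bar t_j$ is not stored and two different branches at $j$ contain hot refined rows of $t$. Given $\bar t_j=\alpha$, the branches are independent, and each contains a hot row with probability at most $P(H\mid\alpha)<\xi$. Therefore
$$P(\mathrm{bad})\le\sum_\alpha P(\alpha)\,m^2\xi\,P(H\mid\alpha)\le m^3\xi P(H)\le\zeta M.$$

Label the other tuples of $\Gamma_\lambda\cap H$ kept. For such a tuple, let $S$ be the smallest subtree containing its hot refined rows. At each table of $S$, either the refined row is hot or two branches contain hot rows. So all its refined rows on $S$ are stored.

Each component $B$ of $\mathcal T-S$ is a side without hot rows. By the Claim, at most $2m$ swaps in total replace these components by their halves $y_{B,\kappa}$. The resulting value of $\psi$ is close to $f(t)$.

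Let $\pi_j(t)$ name the refined row of $t$ at the table of $S$ nearest to $j$. For fixed $g$ and $\tau$, coordinate $j$ of the rewritten vector depends only on $j$ and $\pi_j(t)$. If $j\in S$, it is the encoding of that row. Otherwise, it is a coordinate of $y_{B,\kappa}$, where that row and $j$ determine $B$ and $\kappa$. These coordinates serve as the vectors $z$, so the plan fits.

The labels and $\pi$ are determined by the list of hot refined rows. With $Q=7m^2D/\xi$, there are at most $k=\lfloor QM/\lambda\rfloor$ stored rows, and there are $n^{O(k)}$ possible lists. If $k=0$, then $H$ is empty. Lemma 1 now gives $K=\tilde O(n)$. □

**Discussion.** Theorems 1(b) and 2 give a dichotomy on fuzzy joins: the optimal size is $\tilde O(n)$, or it is $\Omega(n^2)$ for small $\varepsilon$. Above order one, fuzzy joins can be strictly harder than equi-joins. The next example adapts a 6-cycle gadget from [13].

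**Example 2.** *On the path 1–2–3, take $X_1=X_2=\{0,1,2\}$ and $X_3=\{0,1\}$. Let $\psi(x)=1$ if $x_1=x_2$ or $x=(0,1,1)$, and let $\psi(x)=0$ otherwise. A violation of $(I_2)$ would require two disjoint two-element subsets of $\{0,1,2\}$. So every equi-join has a coreset of size $\tilde O(n^2)$.*

*Now match $T_1$ with $T_2$ by a graph with $\Omega(n^{3/2})$ edges and no 4-cycle. Match $T_2$ with $T_3$ completely. Given a tuple $(u,v,r)$, encode $u$ by 0, $v$ by 1, and their other neighbors in that graph by 2. Encode the remaining rows of $T_1$ by 1 and those of $T_2$ by 0. In $T_3$, encode only $r$ by 1. Then $(u,v,r)$ is the only tuple with nonzero loss. Every coreset must therefore keep all $\Omega(n^{5/2})$ tuples.*

## 6 ORDERS OF DIFFERENT ML MODELS

**Theorem 3.** *Let $1\le k\le m$, and let $F$ be a sum of vector-valued semialgebraic functions, each depending on at most $k$ tables. Let $\varphi\ge0$ be nondecreasing, and suppose that for some $p>0$ we have $\varphi(az)\le a^p\varphi(z)$ for all $a\ge1$ and $z\ge0$. Then $\psi=\varphi(\|F\|_2)$ is tame and has order at most $k$ on every tree.*

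**Proof.** A superlevel set of $\varphi$ is a ray or is empty, so $\psi$ is tame. Each summand of $F$ ignores one of any $k+1$ blocks. Hence $\sum_L(-1)^{|L|}F(x^L)=0$, and for every $\beta>0$,
$$\|F(x)\|\le\max\Big\{(1+\beta)\|F(x^{\{0\}})\|,\ \ (1+1/\beta)\,2^{k+1}\max_{L\not\subseteq\{0\}}\|F(x^L)\|\Big\}.$$
Apply $\varphi$ and choose $\beta$ with $(1+\beta)^p\le1+\eta$. □

**Regression.** Additive models with $\ell_p$, Huber, Cauchy or Tukey loss have order one. For these models, $\tilde O(n)$ tuples chosen in near-linear time serve all features and all per-table neural networks at once.

**Feature interactions.** The head $(x_1\cdots x_k)^2$ has order exactly $k$. For the lower bound, take $x=\mathbf 1$ and $y=\mathbf 0$, and use blocks that each contain one of the first $k$ tables. A factorization machine with squared loss has only pairwise terms and restricts to the case $k=2$. Its optimal coreset size is therefore $\tilde\Theta(n^2)$.

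**Classification.** As in [1], treat each label separately. Let $z=\sum_jx_j$ be the negative margin. The logistic loss $\ln(1+e^z)$ has order $m$: take $x=0$ and let all $y_j\to-\infty$. So pure relative error can require a constant fraction of the entire join.

However, the heads $|z|$ and $\ln(1+e^z)+|z|$ both have order one. They are 2-Lipschitz in $z$ and at least $|z|$, and
$$z(x)-z(x^{\{0\}})=z(x^{\{1\}})-z(x^{\{0,1\}}).$$
They are tame because they are convex in $z$. Subtracting their guarantees shows that $\tilde O(n)$ tuples preserve the logistic loss within $\varepsilon\sum_t(\ln(1+e^{z_t})+2|z_t|)$. Under the $\mu$-complexity assumption of [17], this is relative error $O(\varepsilon\mu)$.

## 7 CONCLUSION

We determined, up to logarithmic factors, how many tuples of a tree-shaped equi-join are needed when features are unlimited. For every tame head the answer is $n^c$, where $c$ is the interaction order, and the keys alone suffice to select the tuples. Order one is also the exact boundary for near-linear coresets on fuzzy joins.

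The results are asymptotic, and the logarithmic factors grow quickly with the number of tables. We leave open whether $\tilde O(n^c)$ selection time is possible for $c\ge2$, and what the exact exponents are for higher-order fuzzy joins and for cyclic joins.
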